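\documentclass[12pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\theoremstyle{definition}
\newtheorem{theo}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{corol}{Corollary}
\newtheorem{assum}{Assumption}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}

\begin{document}

\title{A Short Proof of the Steady State Error Bound for Distributed ADMM with Node Error}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The Alternating Direction Method of Multipliers (ADMM) lets a network of agents minimize a sum of local objectives by exchanging estimates with their neighbors. Majzoobi, Lahouti and Shah-Mansouri bounded its mean squared steady state error when the estimates carry additive random error and the objectives are strongly convex with Lipschitz gradients. Their proof rests on an explicit linear convergence rate for the error free algorithm. We give a short, self-contained proof in which no rate is computed. One elementary inequality is used twice: to bound the time average of the error, and to show that the error has a limit. The resulting bound is at most half of the original one, and involves neither the Lipschitz constant nor the spectrum of the network. On a ring of $N$ nodes it has the correct order $N$, in place of $N^3$.
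\end{abstract}

\begin{IEEEkeywords}
ADMM, consensus optimization, coupling, node error, steady state error.
\end{IEEEkeywords}

\section{Introduction}

Sensor networks, power grids and learning systems often have to fit one model to data held at many sites. A common formulation is the consensus problem
\begin{equation}\label{eq:problem}
\min_{\tilde x\in\R^n}\ \sum_{i=1}^N f_i(\tilde x),
\end{equation}
where only agent $i$ knows the convex function $f_i$. ADMM \cite{boyd} solves \eqref{eq:problem} using communication between neighbors alone. An explicit linear rate for strongly convex and smooth objectives is derived in \cite{shi}, building on \cite{deng}.

Real messages are inexact, and several works examine the consequences. Least squares estimation and averaging with noise are treated in \cite{schizas,erseghe}. Quantized messages are considered in \cite{zhu}, and unreliable agents in \cite{li}. In \cite{tzikas}, the analysis of \cite{shi} is adapted to noise that is injected for the purpose of sampling. The closest work is that of Majzoobi, Lahouti and Shah-Mansouri \cite{mls}, which extends \cite{ml}. Its main theorem is an upper bound on the mean squared steady state error under random node error. The only proof we know is the original one, which has three stages. It imports the rate theorem of \cite{shi}, whose proof balances several spectral estimates through a free parameter. It then sums a geometric series to bound the auxiliary and dual variables. Finally, a separate chain of estimates transfers that bound to the agents' iterates.

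In this work we show that the rate is not needed. The basic ADMM inequality already contains the error of the iterates, and it telescopes to a bound on the time average of that error. A convergent sequence has the same limit as its averages, so it only remains to show that the mean squared error converges. This is a qualitative question, and we settle it by comparing the algorithm with a copy of itself started one iteration earlier. The explicit rate and the transfer step both disappear, and the bound improves. The argument also establishes the existence of the limit, whereas the proof in \cite{mls} controls only the limit superior.

The individual tools are known. The basic inequality is the firm nonexpansiveness of the ADMM step \cite{eckstein}, with the strong convexity term retained as in \cite{deng,shi}. Those two papers are also our source for reading the multiplier off the optimality condition. Telescoping to bound averages is standard for ADMM \cite{he} and for Markov chains \cite{meyn}. Driving two copies with the same noise is a classical coupling \cite{diaconis}, applied to stochastic gradient methods in \cite{dieuleveut,versini}. Our contribution is to combine them so that the rate drops out. Everything we use is proved below.

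Section~\ref{sec:prelim} describes the algorithm and the theorem of \cite{mls}. Section~\ref{sec:main} states our results, Section~\ref{sec:eval} evaluates the bounds on two networks, and Section~\ref{sec:concl} concludes. Appendices~\ref{ap:prop}--\ref{ap:cor} contain the entire proof of the main theorem.

\section{Preliminaries}\label{sec:prelim}

The network is a connected graph with $N\ge2$ nodes and $E$ links, each link giving two arcs. Node $i$ has neighbor set $\mathcal N_i$ and degree $d_i$, and $d_{\min}$, $d_{\max}$ are the extreme degrees. For $x=(x_1;\dots;x_N)\in\R^{nN}$, put $f(x)=\sum_i f_i(x_i)$. Define $M_\pm$ by letting the block of $M_\pm^Tx\in\R^{2nE}$ on the arc $(i,j)$ be $x_i\pm x_j$. Then
\begin{equation}\label{eq:WH}
\tfrac12M_\pm M_\pm^T=W\pm H,
\end{equation}
where $W$ and $H$ are the Kronecker products of the degree and adjacency matrices with $I_n$.

\begin{assum}\label{as:f}
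Each $f_i$ is differentiable, and there are $m_f,M_f>0$ such that for all $i$ and all $a,b\in\R^n$,
\[
\langle\nabla f_i(a)-\nabla f_i(b),a-b\rangle\ge m_f\|a-b\|^2,\qquad
\|\nabla f_i(a)-\nabla f_i(b)\|\le M_f\|a-b\|.
\]
\end{assum}

The same inequalities then hold for $f$. Fix the ADMM parameter $c>0$. A \emph{state} is a pair $u=(z;\beta)$ of vectors in $\R^{2nE}$, with norm $\|u\|_G^2=c\|z\|^2+c^{-1}\|\beta\|^2$. One \emph{ADMM step} from $u$ produces an estimate $x$ and a state $u'=(z';\beta')$ through
\begin{equation}\label{eq:step}
\nabla f(x)=cM_+(z-z')-M_-\beta',\qquad
z'=\tfrac12M_+^Tx,\qquad
\beta'=\beta+\tfrac c2M_-^Tx.
\end{equation}
Eliminating $z'$ and $\beta'$ gives
\begin{equation}\label{eq:F}
F(x):=\nabla f(x)+2cWx=cM_+z-M_-\beta.
\end{equation}
This has exactly one solution, because $F$ is the gradient of a strongly convex function.

Let $x^*$ consist of $N$ copies of the solution of \eqref{eq:problem}. By connectivity, $\ker M_-^T$ consists of the vectors with equal blocks. The blocks of $\nabla f(x^*)$ sum to zero, so $\nabla f(x^*)$ is orthogonal to this kernel and equals $-M_-\beta^*$ for some $\beta^*$. With $u^*=(\frac12M_+^Tx^*;\beta^*)$, the step from $u^*$ produces $x^*$ and $u^*$.

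In the model of \cite{mls}, the nodes transmit $\hat x^k=x^k+e^k$. The entries of $e^1,e^2,\dots$ are independent and identically distributed (i.i.d.), with mean zero and variance $\sigma_n^2$. Given a fixed initial state $\hat u^0=(\hat z^0;\hat\beta^0)$, the step \eqref{eq:step} from $\hat u^k$ produces $x^{k+1}$ and $u^{k+1}$, and then
\begin{equation}\label{eq:noise}
\hat u^{k+1}=u^{k+1}+\xi^{k+1},\qquad
\xi^{k}=\big(\tfrac12M_+^Te^{k};\ \tfrac c2M_-^Te^{k}\big).
\end{equation}
By \eqref{eq:WH},
\begin{equation}\label{eq:zeta}
\Ex\|\xi^k\|_G^2=c\,\Ex\langle e^k,We^k\rangle=2cnE\sigma_n^2=:\zeta .
\end{equation}
With zero initial values and $\hat\alpha^k=M_-\hat\beta^k$, this iteration is the distributed algorithm
\begin{equation}\label{eq:node}
\begin{gathered}
\nabla f_i(x_i^{k+1})+2cd_ix_i^{k+1}=c\sum_{j\in\mathcal N_i}(\hat x_i^k+\hat x_j^k)-\hat\alpha_i^k,\\
\hat\alpha_i^{k+1}=\hat\alpha_i^k+c\sum_{j\in\mathcal N_i}(\hat x_i^{k+1}-\hat x_j^{k+1}).
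\end{gathered}
\end{equation}

The following is the theorem to be proved. Here $\sigma_+$ is the largest singular value of $M_+$, and $\sigma_-$ is the smallest nonzero singular value of $M_-$.

\begin{theo}[{\cite[Theorem 2]{mls}}]\label{th:old}
Let Assumption~\ref{as:f} hold, and let $\hat\beta^0$ belong to the column space of $M_-^T$. For any $\mu>1$, put
\begin{equation}\label{eq:delta}
\delta=\min\bigg\{\frac{(\mu-1)\sigma_-^2}{\mu\sigma_+^2},\
\frac{m_f}{\frac c4\sigma_+^2+\frac\mu cM_f^2\sigma_-^{-2}}\bigg\}.
\end{equation}
Then
\begin{equation}\label{eq:old}
\lim_{k\to\infty}\Ex\|x^k-x^*\|^2\le
\frac{4+3\delta}{\delta\,(m_f+2cd_{\min})}\,2cnE\sigma_n^2 .
\end{equation}
\end{theo}

\section{Steady state error in presence of node error}\label{sec:main}

The analysis uses one inequality about a single error free step.

\begin{prop}\label{pr:basic}
Let Assumption~\ref{as:f} hold. Apply \eqref{eq:step} to two states, and let $\Delta$ denote the difference of corresponding quantities. Then
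\begin{equation}\label{eq:basic}
m_f\|\Delta x\|^2+\|\Delta u-\Delta u'\|_G^2\le\|\Delta u\|_G^2-\|\Delta u'\|_G^2 .
\end{equation}
\end{prop}
\begin{IEEEproof}See Appendix~\ref{ap:prop}.\end{IEEEproof}

Thus a step lowers the squared distance to $u^*$ by at least $m_f\|x-x^*\|^2$, and the node error raises it by $\zeta$ on average. A squared distance cannot become negative, so in the long run the first amount cannot exceed the second. This is the content of the next theorem.

\begin{theo}\label{th:new}
Let Assumption~\ref{as:f} hold. For every $c>0$ and every initial state, $\Ex\|x^k-x^*\|^2$ converges, and
\begin{equation}\label{eq:new}
\lim_{k\to\infty}\Ex\|x^k-x^*\|^2\le\frac{2cnE\sigma_n^2}{m_f}.
\end{equation}
\end{theo}
\begin{IEEEproof}See Appendix~\ref{ap:main}.\end{IEEEproof}

\begin{corol}\label{co:old}
Theorem~\ref{th:old} holds, even with the right side of \eqref{eq:old} halved and with no condition on $\hat\beta^0$.
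\end{corol}
\begin{IEEEproof}See Appendix~\ref{ap:cor}.\end{IEEEproof}

\begin{remark}
The network enters \eqref{eq:new} only through its number of links. Poor connectivity or a large $M_f$ may delay the steady state, but neither raises the bound.
\end{remark}

\begin{remark}\label{re:vary}
Outside the i.i.d.\ model, one may let the distribution of the errors change with $k$, keeping independence, zero mean and variance $\sigma_n^2$. The argument of \cite{mls} then still gives Theorem~\ref{th:old} with $\limsup$ in place of $\lim$. Appendix~\ref{ap:vary}, which is used nowhere else, shows that this variant also follows from \eqref{eq:basic}.
\end{remark}

For completeness we include the companion lower bound. Its proof is a condensed form of the one in \cite{mls}.

\begin{theo}[{\cite[Theorem 3]{mls}}]\label{th:lower}
Under Assumption~\ref{as:f}, for every $k\ge1$,
\[
\Ex\|x^{k+1}-x^*\|^2\ge\frac{8nEc^2\sigma_n^2}{(M_f+2cd_{\max})^2}.
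\]
\end{theo}
\begin{IEEEproof}See Appendix~\ref{ap:lower}.\end{IEEEproof}

\section{Evaluation of the Bounds}\label{sec:eval}

First consider a ring of $N\ge3$ nodes, with $n$, $c$, $m_f$, $M_f$ and $\sigma_n>0$ fixed. Theorems~\ref{th:new} and~\ref{th:lower} give
\[
\frac{8nc^2\sigma_n^2}{(M_f+4c)^2}\,N\le\lim_{k\to\infty}\Ex\|x^k-x^*\|^2\le\frac{2nc\sigma_n^2}{m_f}\,N,
\]
so \eqref{eq:new} has the correct order in $N$. On the ring, $\sigma_+^2=8$ and $\sigma_-^2=8\sin^2(\pi/N)$. Hence $\delta\le\pi^2/N^2$, and the right side of \eqref{eq:old} grows at least like $N^3$.

Next consider two nodes, with $n=1$ and $f_i(x_i)=\frac m2x_i^2$. Put $s_\pm^k=(x_1^k\pm x_2^k)/\sqrt2$ and $\epsilon_\pm^k=(e_1^k\pm e_2^k)/\sqrt2$. For $k\ge1$, \eqref{eq:node} gives
\begin{equation}\label{eq:two}
(m+2c)s_+^{k+1}=2cs_+^k+2c\epsilon_+^k,\qquad
(m+2c)s_-^{k+1}=ms_-^k-2c\epsilon_-^k.
\end{equation}
Adding the limiting variances of these two recursions, we obtain
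\[
\lim_{k\to\infty}\Ex\|x^k-x^*\|^2
=\frac{c\sigma_n^2}{m}\Big(\frac{4c}{m+4c}+\frac{m}{m+c}\Big)\ge\frac{c\sigma_n^2}{m}.
\]
Here \eqref{eq:new} is within a factor of two of the exact value for all $c,m>0$.

This example also shows that strong convexity cannot simply be dropped. Take $m=0$ and errors equal to $\pm1$ with equal probability. By \eqref{eq:two}, $s_+^k$ is a nondegenerate random walk, so $x^k$ is almost surely unbounded. The separate boundedness statement for merely convex objectives in \cite[Theorem~4]{mls} therefore requires a further hypothesis.

\section{Conclusions}\label{sec:concl}

The steady state bound of \cite{mls} follows from two applications of the basic ADMM inequality, one against the optimum and one against a time shifted run. No convergence rate has to be evaluated, and none appears in the resulting bound $2cnE\sigma_n^2/m_f$. The two node example shows that the numerical constant cannot be improved by more than a factor of two. We have not determined its best value.

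\appendices

\section{Proof of Proposition~\ref{pr:basic}}\label{ap:prop}

Let $\Delta g$ be the difference of the two gradients. Subtracting the two copies of \eqref{eq:step} gives
\begin{equation}\label{eq:diff}
\Delta g=cM_+(\Delta z-\Delta z')-M_-\Delta\beta',\qquad
M_+^T\Delta x=2\Delta z',\qquad
M_-^T\Delta x=\tfrac2c(\Delta\beta'-\Delta\beta).
\end{equation}
By strong convexity and \eqref{eq:diff},
\begin{align*}
m_f\|\Delta x\|^2\le\langle\Delta x,\Delta g\rangle
&=2c\langle\Delta z',\Delta z-\Delta z'\rangle+\tfrac2c\langle\Delta\beta',\Delta\beta-\Delta\beta'\rangle\\
&=\|\Delta u\|_G^2-\|\Delta u'\|_G^2-\|\Delta u-\Delta u'\|_G^2 ,
\end{align*}
which is \eqref{eq:basic}.

\section{Proof of Theorem~\ref{th:new}}\label{ap:main}

By \eqref{eq:basic}, $x$ and $u'$ are Lipschitz functions of $u$, so all iterates have finite second moments. Put
\[
r_k=\big(\Ex\|x^k-x^*\|^2\big)^{1/2},\qquad V_k=\Ex\|\hat u^k-u^*\|_G^2 .
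\]

\emph{Step 1: the time average.}
The vector $\xi^{k+1}$ has mean zero and is independent of $u^{k+1}$, so $V_{k+1}=\Ex\|u^{k+1}-u^*\|_G^2+\zeta$ by \eqref{eq:zeta}. Hence \eqref{eq:basic}, applied to $\hat u^k$ and $u^*$, gives $m_fr_{k+1}^2\le V_k-V_{k+1}+\zeta$. Summing and using $V_K\ge0$,
\begin{equation}\label{eq:avg}
\frac1K\sum_{k=1}^Kr_k^2\le\frac{\zeta}{m_f}+\frac{V_0}{m_fK}.
\end{equation}
It remains to show that $r_k$ converges, for then $K\to\infty$ in \eqref{eq:avg} gives \eqref{eq:new}.

\emph{Step 2: the limit exists.}
Start a second run from the same initial state, but at time $-1$. Give it a fresh independent error $e^0$, distributed as $e^1$, followed by the errors $e^1,e^2,\dots$ of the first run. Its estimate at time $k$ has the distribution of $x^{k+1}$. Let $\Delta x^k$ and $\Delta u^k=(\Delta z^k;\Delta\beta^k)$ be the differences between the two runs in $x^k$ and $\hat u^k$, and put $D_k=\Ex\|\Delta u^k\|_G^2$. The shared errors cancel in \eqref{eq:noise}. So for $k\ge0$, \eqref{eq:basic} and \eqref{eq:diff} hold with $(\Delta u,\Delta x,\Delta u')=(\Delta u^k,\Delta x^{k+1},\Delta u^{k+1})$, and
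\begin{equation}\label{eq:S}
S_k:=m_f\Ex\|\Delta x^{k+1}\|^2+\Ex\|\Delta u^k-\Delta u^{k+1}\|_G^2\le D_k-D_{k+1}.
\end{equation}
By \eqref{eq:diff},
\begin{equation}\label{eq:obs}
\begin{aligned}
\|\Delta z^{k+1}\|&\le\tfrac12\|M_+\|\,\|\Delta x^{k+1}\|,\\
\|M_-\Delta\beta^{k+1}\|&\le M_f\|\Delta x^{k+1}\|+c\|M_+\|\,\|\Delta z^k-\Delta z^{k+1}\|.
\end{aligned}
\end{equation}
Both multipliers start at $\hat\beta^0$ and move only by vectors in the column space of $M_-^T$. Thus $\Delta\beta^{k+1}$ lies in that space, on which $M_-$ is injective and hence bounded below. So \eqref{eq:obs} gives $D_{k+1}\le CS_k$ for some constant $C$ independent of $k$, whose value is irrelevant. By \eqref{eq:S}, $D_{k+1}\le\frac{C}{1+C}D_k$. The triangle inequality in $L^2$ and \eqref{eq:S} now give
\[
|r_{k+2}-r_{k+1}|\le\big(\Ex\|\Delta x^{k+1}\|^2\big)^{1/2}\le(D_k/m_f)^{1/2}.
\]
The right side is summable, so $r_k$ converges.

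\section{Proof of Corollary~\ref{co:old}}\label{ap:cor}

Applying $M_+^T$ to the all ones vector shows that $\sigma_+^2\ge8E/N\ge4d_{\min}$. The second term of \eqref{eq:delta} then gives $1/\delta\ge cd_{\min}/m_f$, so
\[
\frac{4+3\delta}{\delta\,(m_f+2cd_{\min})}\ge\frac{3m_f+4cd_{\min}}{m_f\,(m_f+2cd_{\min})}\ge\frac2{m_f}.
\]
The corollary follows from \eqref{eq:new}.

\section{Proof of Theorem~\ref{th:lower}}\label{ap:lower}

By \eqref{eq:F}, \eqref{eq:noise} and \eqref{eq:WH},
\[
F(x^{k+1})-F(x^*)=\big[cM_+z^k-M_-\beta^k-F(x^*)\big]+2cHe^k .
\]
The bracket is independent of the zero mean vector $e^k$, and $H$ has $2nE$ nonzero entries, all equal to one. The left side therefore has mean square at least $\Ex\|2cHe^k\|^2=8nEc^2\sigma_n^2$. Since $F$ is Lipschitz with constant $M_f+2cd_{\max}$, the claim follows.

\section{Proof of Remark~\ref{re:vary}}\label{ap:vary}

For this variant we do track the constant in \eqref{eq:obs}, as in \cite{shi}. Replace $\beta^*$ by its projection onto the column space of $M_-^T$, and compare the steps from $\hat u^k$ and $u^*$. Then $\|M_-\Delta\beta'\|\ge\sigma_-\|\Delta\beta'\|$. From \eqref{eq:diff} and $(a+b)^2\le\mu a^2+\frac{\mu}{\mu-1}b^2$,
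\[
\|\Delta u'\|_G^2\le\Big(\frac{c\sigma_+^2}4+\frac{\mu M_f^2}{c\sigma_-^2}\Big)\|\Delta x\|^2
+\frac{\mu\sigma_+^2}{(\mu-1)\sigma_-^2}\,c\|\Delta z-\Delta z'\|^2 .
\]
This is at most $1/\delta$ times the left side of \eqref{eq:basic}, so $V_{k+1}\le V_k/(1+\delta)+\zeta$. Moreover,
\[
\|\Delta u'\|_G^2+\|\Delta u-\Delta u'\|_G^2\ge c\|\Delta z'\|^2+c^{-1}\|\Delta\beta-\Delta\beta'\|^2=c\langle\Delta x,W\Delta x\rangle,
\]
so \eqref{eq:basic} gives $(m_f+cd_{\min})r_{k+1}^2\le V_k$. Hence $\limsup_kr_k^2\le\frac{(1+\delta)\zeta}{\delta(m_f+cd_{\min})}$, which is at most the right side of \eqref{eq:old}.

\end{document}
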